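\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Volume of a Random Convex Hull and the Volumes of Its Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y_t$, $t\in T$, be $N\geqslant d+2$ centered jointly Gaussian vectors in $\R^d$ whose $d$ coordinate processes are independent and identically distributed. We express the expected volume of their convex hull, up to a factor $C^d$, by a minimax formula that involves only the volumes of simplices. We then extend Talagrand's comparison theorem from increments to simplices. If $X_t$, $t\in T$, are arbitrary random vectors in $\R^d$ and the volume of each $d$-simplex of $X$ is stochastically dominated by that of the corresponding simplex of $Y$, then
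\[
\E|\conv X|\leqslant C^d\bigl(1+d^{-1}\log N\bigr)^{(d-1)/2}\,\E|\conv Y|.
\]
For all $d$ and $N$ this is sharp up to the value of the absolute constant $C$. If the simplex volumes of $X$ are subgaussian, an analogous bound holds with no dependence on $N$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $g_0,\ldots,g_d$ be independent standard Gaussian vectors in $\R^d$. Miles~\cite{Miles} found the moments of the volume of their convex hull. Randon-Furling and Zaporozhets~\cite{RFZ} did the same for vertices with weights $\sigma_i>0$, and Moseeva~\cite{Mos} identified the law. In the full-dimensional case her result reads
\begin{equation}\label{weighted}
|\conv(\sigma_0g_0,\ldots,\sigma_dg_d)|\stackrel{d}{=}\frac{\sigma_0\cdots\sigma_d}{d!}\sqrt{\sigma_0^{-2}+\ldots+\sigma_d^{-2}}\;\chi_1\cdots\chi_d,
\end{equation}
where $|\cdot|$ is the volume and the $\chi_j$ are independent chi-distributed variables with $j$ degrees of freedom.

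In~\cite{RFZ} the simplex is a step towards convex hulls of many dependent points. Let us describe this setting. Throughout, $T$ is a set of $N\geqslant d+1$ indices, $q\colon T\to\R^n$ is a configuration of points, and
\[
Y_t=Gq_t,\qquad K=\conv(q_t:t\in T),
\]
where $G$ is a $d\times n$ matrix with independent standard Gaussian entries. Every centered Gaussian process on $T$ with $d$ i.i.d.\ coordinates has this form. Subsets $I\subset T$ with $d+1$ elements will be called \emph{simplices}. We write $q_I=\{q_t:t\in I\}$ and $\Delta_q(I)=d!\,|\conv q_I|$, where the volume is $d$-dimensional, and we use the same notation for other families of points. The rotation invariance of $G$ gives
\begin{equation}\label{law}
\Delta_Y(I)\stackrel{d}{=}\Delta_q(I)\,\chi_1\cdots\chi_d,
\end{equation}
which for $q_t=\sigma_te_t$ is~\eqref{weighted}. For the whole hull, Tsirelson's formula~\cite{Tsi} states that
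\begin{equation}\label{tsirelson}
\E|\conv Y_T|=\E(\chi_1\cdots\chi_d)\,V_d(K),
\end{equation}
where $V_d$ is the $d$-th intrinsic volume. We ask what the laws of the volumes of the simplices say about the volume of the hull, both for Gaussian processes and for arbitrary ones.

For $d=1$ the simplices are increments, and the answer is classical~\cite{Tal87,Tal21}. The majorizing measure theorem of Fernique and Talagrand expresses $\E\max_tY_t$, up to a constant, through the distances $|q_s-q_t|$. Talagrand's comparison theorem says that this quantity also bounds every process whose increments are dominated by those of $Y$. For $d\geqslant2$ an upper bound on the distances is the wrong hypothesis, since a $1$-Lipschitz map can bend a segment into an arc. Paouris and Pivovarov~\cite{PP13} showed that \emph{linear} contractions decrease intrinsic volumes. Mourtada~\cite{Mou23} proved a comparison theorem for the Wills functional under contractions, and described $\log\sum_j\lambda^jV_j(K)$ up to a constant factor by the metric geometry of the convex set $K$. In contrast, we consider a single $V_d$ and use only the $d$-simplices spanned by the points $q_t$.

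Below $C,c>0$ denote absolute constants, which may change from line to line. We write $A\lesssim B$ if $A\leqslant C^dB$, and $A\asymp B$ if also $B\lesssim A$. Thus the $d$-th roots are compared with constants that do not depend on any dimension. For instance, $\E|\conv Y_T|\asymp\sqrt{d!}\,V_d(K)$.

For $z\in\R^T$ put
\[
\mu_z(t)=\frac{e^{z_t}}{\sum_{s\in T}e^{z_s}},\qquad D_q(z)=\sum_{I}\Delta_q(I)^2\prod_{t\in I}\mu_z(t).
\]
By~\eqref{law}, $(d+1)D_q(z)$ is the mean squared volume of a Gaussian simplex whose $d+1$ indices are drawn independently from $\mu_z$. For $a>0$ define
\[
\Gamma_a^+(q)=\inf_{Z\in[0,a]^T}\ \sup_{z\in\R^T}\E D_q(z+Z),\qquad
\Gamma_a^-(q)=\sup_{Z\in\R^T}\ \inf_{z\in[0,a]^T}\E D_q(z+Z),
\]
where $z$ is deterministic and $Z$ runs over random vectors with values in the indicated set. Clearly $\Gamma_a^-\leqslant\Gamma_a^+$. The number $\Gamma_a^+$ measures how small a bounded random reweighting can make the random simplex, whatever the initial measure. Our first result is an analogue of the majorizing measure theorem for volumes.

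\begin{thm}\label{thm1}
Let $d\geqslant1$, $N\geqslant d+2$ and $a\geqslant\log N$. Then
\[
\bigl(\E|\conv Y_T|\bigr)^2\asymp a^d\,\Gamma_a^-(q)\asymp a^d\,\Gamma_a^+(q).
\]
\end{thm}

No formula in terms of simplex volumes can avoid an exponential error. Indeed, consider the $2d$ points $\pm e_i$ and the $2d$ points $e_i\pm d^{-1/2}e_{d+1}$, $i\leqslant d$. In both configurations $\Delta(I)=2$ if $I$ contains exactly one pair, and $\Delta(I)=0$ otherwise. The hulls are a cross-polytope and a prism, of volumes $2^d/d!$ and $2d/d!$.

The functionals $\Gamma_a^\pm$ are monotone in the numbers $\Delta_q(I)$. Hence, for two configurations and $\lambda\geqslant0$,
\begin{equation}\label{monotone}
\Delta_{q'}(I)\leqslant\lambda\Delta_q(I)\ \text{ for all }I\quad\Longrightarrow\quad V_d(\conv q'_T)\lesssim\lambda V_d(\conv q_T);
\end{equation}
for $N=d+1$ this is trivial. We use~\eqref{monotone} as a step towards arbitrary processes, for which neither independence nor any control of the increments is assumed. Let $\|\cdot\|_r$ denote the $L^r$-norm of a random variable.

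\begin{thm}\label{thm2}
Let $X_t$, $t\in T$, be arbitrary random vectors in $\R^d$, and let $p\geqslant1$, $\Lambda\geqslant0$. Suppose that
\begin{equation}\label{hyp}
\|\Delta_X(I)\|_r\leqslant\Lambda\sqrt r\,\Delta_q(I)
\end{equation}
for all simplices $I$ and all $1\leqslant r\leqslant\max(p,3\log N)$. Then
\[
\bigl\||\conv X_T|\bigr\|_p\leqslant C^d\Lambda\sqrt p\;V_d(K).
\]
\end{thm}

In particular, if the ratios $\Delta_X(I)/\Delta_q(I)$ are uniformly subgaussian, then the volume of the hull is subgaussian, with a bound that does not involve $N$. For $d=1$ this is Talagrand's comparison theorem. We do not reprove that case: the majorizing measure theorem is one of the ingredients of our argument.

For $d\geqslant2$ the product in~\eqref{law} is not subgaussian. The last theorem determines exactly how much is lost if one knows only that each simplex is dominated by a Gaussian one.

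\begin{thm}\label{thm3}
Let $X_t$, $t\in T$, be arbitrary random vectors in $\R^d$. Suppose that $|\conv X_I|$ is stochastically dominated by $|\conv Y_I|$ for every simplex $I$. Then
\[
\E|\conv X_T|\leqslant C^d\Bigl(1+\frac{\log N}{d}\Bigr)^{(d-1)/2}\E|\conv Y_T|.
\]
Conversely, for all $d\geqslant1$ and $N\geqslant d+1$ there are $X$ and $Y$ satisfying the assumption, with $\E|\conv Y_T|>0$, for which the opposite inequality holds with $c^d$ in place of $C^d$.
\end{thm}

Thus a Gaussian process is extremal, up to $C^d$, among all processes with smaller simplices when $d=1$ or $N\leqslant e^{d}$. For fixed $d\geqslant2$ and $N\to\infty$ this fails in general.

Several ideas of the proofs come from elsewhere. The logarithmic Laplace transform, whose Hessian is a covariance matrix, was used for volume estimates by Klartag~\cite{Kl06}. The lower bound for the gradient image in Lemma~\ref{hessian} is the Aleksandrov--Bakelman--Pucci argument~\cite[Chapter~9]{GT}. Stabilizing a maximum by a random perturbation is familiar from online learning~\cite{KV05}. For relations between small ball probabilities and intrinsic volumes, such as Lemma~\ref{smallball}, see~\cite{PPV,Mou26}.

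Section~\ref{facts} collects the tools from convex geometry and probability. The three theorems are proved in Sections~\ref{prf1}, \ref{prf2} and~\ref{prf3}.

\section{Auxiliary results}\label{facts}

Let $h_M$ and $M^\circ$ be the support function and the polar of a convex set $M$, and let $w_M(y)=h_M(y)+h_M(-y)$. The volume of the unit ball in $\R^m$ is $\kappa_m$; note that $\kappa_{d+1}^2\asymp1/d!$. The letter $g$ denotes a standard Gaussian vector.

We need the inequalities of Rogers--Shephard, Minkowski--Radon and Blaschke--Santal\'o (see~\cite{Sch}), of Bourgain--Milman~\cite{BM87}, and of Ball (see~\cite{AKM}).

\begin{st}\label{volumes}
Let $M\subset\R^m$ be a convex body with centroid at the origin. Then
\[
|M-M|\leqslant4^m|M|,\qquad -M\subset mM,\qquad |M||M^\circ|\leqslant\kappa_m^2,
\]
and $|M||M^\circ|\geqslant c^m\kappa_m^2$ if $M=-M$. If $\varphi$ is an even convex function on $\R^n$ with $0<\int e^{-\varphi}<\infty$ and $\varphi^*$ is its Legendre transform, then $\int e^{-\varphi}\int e^{-\varphi^*}\leqslant(2\pi)^n$.
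\end{st}

Put $W_j=j!\,V_j$, so that $W_0=1$ and $W_1(K)=\sqrt{2\pi}\,\E h_K(g)$. For a unit vector $e$, let $A_\lambda$ be the linear map that multiplies $e$ by $\lambda$ and fixes $e^\perp$. Part (a) below is due to Chevet and McMullen~\cite{McM}, (b) to Hadwiger~\cite{Had}, and (c) to Shephard~\cite{She}. Parts (d) and (e) are standard consequences of (b) and the Steiner formula.

\begin{st}\label{intrinsic}
Let $K,K'$ be compact convex sets.
\begin{enumerate}
\item[(a)] $W_j(K)^2\geqslant W_{j-1}(K)W_{j+1}(K)$; in particular, $W_j\leqslant W_1^j$.
\item[(b)] $\int_{\R^n}e^{-\pi\operatorname{dist}^2(x,K)}\dd x=\sum_jV_j(K)$.
\item[(c)] The function $\lambda\mapsto V_j(A_\lambda K)$ is convex.
\item[(d)] $W_d(K\times K')=\sum_j\binom djW_j(K)W_{d-j}(K')$.
\item[(e)] $V_{j+1}(K+[0,\lambda e])=V_{j+1}(K)+\lambda V_j(A_0K)$ for $\lambda\geqslant0$.
\end{enumerate}
\end{st}

For $S_k=\conv(0,e_1,\ldots,e_k)$ we have $W_1(S_k)\leqslant4\sqrt{\log(k+1)}$. So (a) and (d) give
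\begin{equation}\label{product}
W_d(K\times\eps S_k)\leqslant\bigl(1+4\eps\sqrt{\log(k+1)}\bigr)^d\max_{j\leqslant d}W_j(K).
\end{equation}

\begin{st}[Lata{\l}a \cite{Lat}]\label{latala}
For every nonzero seminorm, $\E\log\|g\|\geqslant\log\E\|g\|-C$.
\end{st}

\begin{st}[Talagrand \cite{Tal87,Tal21}]\label{talagrand}
There are sets $T_k\subset T$ with at most $2^{2^k}$ elements and maps $\pi_k\colon T\to T_k$ such that $\sum_{k\geqslant0}2^{k/2}|q_t-q_{\pi_kt}|\leqslant CW_1(K)$ for every $t\in T$.
\end{st}

\begin{lemma}\label{smallball}
If $V_d(K)>0$, then $\P(w_K(g)\leqslant u)\lesssim u^d/(d!\,V_d(K))$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $L=(d/u)(K-K)$. The Legendre transform of $|y|^2/2+h_L(y)$ is $\operatorname{dist}^2(x,L)/2$. By Ball's inequality and Statement~\ref{intrinsic}(b),
\[
\E e^{-h_L(g)}\leqslant\Bigl(\sum_j(2\pi)^{-j/2}V_j(L)\Bigr)^{-1}\leqslant\frac{(2\pi)^{d/2}u^d}{d^dV_d(K)}.
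\]
It remains to note that $\P(w_K(g)\leqslant u)\leqslant e^d\,\E e^{-h_L(g)}$.
\end{proof}

\begin{lemma}\label{lowertail}
Let $H$ be a standard Gaussian $j\times n$ matrix and $\dim K\geqslant j$. Then $|HK|\geqslant e^{-Cj}\,\E|HK|$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Single out a row $h$ of $H$, and let $H'$ consist of the other rows. By Fubini's theorem,
\[
|HK|=\int_{H'K}w_{K\cap(H')^{-1}(x)}(h)\dd x,
\]
so $|HK|$ is a seminorm in each row. Averaging over some of the rows preserves this property in the others. Applying Statement~\ref{latala} to the rows in turn, we get $\E\log\zeta\geqslant-Cj$ for $\zeta=|HK|/\E|HK|$. Since $\E(\log\zeta)_+\leqslant1$, we have $\E(\log\zeta)_-\leqslant Cj+1$, and Markov's inequality applies.
\end{proof}

Let $m=d+1$. For a convex body $M\subset\R^m$, denote by $M_i$ its projection onto $e_i^\perp$, and put $\Sigma=\sum_i|M_i|$. By Cauchy's formula the volume of the projection onto $\theta^\perp$, $|\theta|=1$, is at most $\sum_i|\theta_i||M_i|\leqslant\Sigma$. Therefore $|M|\leqslant w_M(\theta)\Sigma$, that is,
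\begin{equation}\label{radius}
|\eta|\leqslant w_M(\eta)\,\Sigma/|M|,\qquad\eta\in\R^m.
\end{equation}

\begin{lemma}\label{hessian}
Let $U$ be a smooth function on $\R^m$ with positive definite Hessian and with $\nabla U\in M$. Let $J(\eta)$ be the determinant of the quadratic form $\nabla^2U(\eta)$ restricted to $\eta^\perp$.
\begin{enumerate}
\item[(a)] For all $\rho>0$ we have $\int_{|\eta|\leqslant\rho}J\dd\eta\leqslant2\rho\Sigma$.
\item[(b)] If $h_M\leqslant U\leqslant h_M+2$ and $b$ is the centroid of $M$, then
\[
\int_{9(M-b)^\circ}J\dd\eta\gtrsim\frac{|M_m|^4}{|M|\,\Sigma^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf A$ be the cofactor matrix of $\nabla^2U$. It is positive definite, its rows are divergence free, and $\langle\mathbf A\eta,\eta\rangle=|\eta|^2J$. On a hyperplane $\{\eta_i=\mathrm{const}\}$ the partial derivatives $(\partial_jU)_{j\neq i}$ define an injective map into $M_i$ with Jacobian $\mathbf A_{ii}$. Since $J\leqslant\tr\mathbf A$, this proves (a).

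In (b) we may assume that $b=0$, because subtracting a linear function from $U$ does not change $J$. Let $\varrho e_m\in\partial M$, $\varrho>0$. A supporting hyperplane at this point gives a vector $\eta^*$ with $h_M(\eta^*)=1$ and $\eta^*_m=1/\varrho$. Fix $\lambda\in[0,1/m]$ and $x\in M/2$, and put $F(\eta)=U(\eta)-\langle x,\eta\rangle$. Then $F\geqslant h_M/2$, while $-M\subset mM$ yields
\[
F(\lambda\eta^*)\leqslant\lambda+2+\lambda m/2\leqslant3.
\]
So $F$ attains its minimum on the hyperplane $\{\eta_m=\lambda/\varrho\}$ at a point where $h_M\leqslant6$, and hence $U\leqslant8$. At this point $\partial_jU=x_j$ for $j\leqslant d$. Thus the integral of $\mathbf A_{mm}$ over the part of the hyperplane where $U\leqslant8$ is at least $2^{-d}|M_m|$. Since $M$ has a chord of length at least $\varrho$ parallel to $e_m$, Steiner symmetrization shows that $|M|\geqslant\varrho|M_m|/m$. Put $\psi=(9-U)_+$. Integrating over the hyperplanes, we obtain
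\begin{equation}\label{abp}
\int\psi\tr\mathbf A\dd\eta\geqslant\frac{2^{-d}|M_m|}{m\varrho}\gtrsim\frac{|M_m|^2}{|M|}.
\end{equation}

The set $\Omega=\{U<9\}$ lies in $9M^\circ$, and $0\leqslant\psi\leqslant9$. We have $\operatorname{div}(\mathbf A\eta)=\tr\mathbf A$ and $\operatorname{div}(\mathbf A\nabla U)=m\det\nabla^2U$. Integration by parts gives
\[
\int\psi\tr\mathbf A=\int_\Omega\langle\mathbf A\eta,\nabla U\rangle,\qquad
\int_\Omega\langle\mathbf A\nabla U,\nabla U\rangle=m\int\psi\det\nabla^2U\leqslant9m|M|.
\]
By~\eqref{abp} and the Cauchy--Schwarz inequality,
\[
\frac{|M_m|^4}{|M|^2}\lesssim|M|\int_\Omega|\eta|^2J\dd\eta.
\]
On $\Omega$ we have $w_M\leqslant9(m+1)$, so $|\eta|\leqslant9(m+1)\Sigma/|M|$ by~\eqref{radius}. This proves (b).
\end{proof}

The last lemma puts $K$ into a position in which chaining is efficient. For $V_d(K)>0$ let $\tau(K)=W_d(K)/W_{d-1}(K)$. By Statement~\ref{intrinsic}(a),
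\begin{equation}\label{tau}
W_j\leqslant\tau^{j-d}W_d\quad\text{for all }j\geqslant0,\qquad \tau\leqslant W_d^{1/d}\leqslant W_1.
\end{equation}

\begin{lemma}\label{position}
Let $V_d(K)>0$. There is a linear map $B$ that does not decrease the volume of any $d$-simplex and satisfies
\[
V_d(BK)\lesssim V_d(K),\qquad W_1(BK)\leqslant60\,d^{3/2}\tau(BK).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the diameter of $K$; note that $\ell\leqslant W_1$. We first show that
\begin{equation}\label{diam}
W_1\leqslant\max(2\tau,6\sqrt d\,\ell).
\end{equation}
We may assume that $0\in K$. By Statement~\ref{intrinsic}(b) and Jensen's inequality, for $u>0$,
\[
\sum_j\frac{u^jW_j}{j!}=\E\exp\max_{x\in K}\bigl(\sqrt{2\pi}\,u\langle g,x\rangle-\pi u^2|x|^2\bigr)\geqslant e^{uW_1-\pi u^2\ell^2}.
\]
If $\tau\leqslant W_1/2$, then $W_j\leqslant2^d(W_1/2)^j$ for all $j$, and the left-hand side is at most $2^de^{uW_1/2}$. Taking $u=W_1/(4\pi\ell^2)$ gives $W_1^2\leqslant16\pi\ell^2d\log2$, which proves~\eqref{diam}.

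If $\ell\leqslant10d\tau$, we are done. Otherwise $\theta=\tau/\ell<1/(10d)$, and in particular $d\geqslant2$. Let $e$ be the direction of a diameter, and replace $K$ by $K'=2^{1/d}A_{1/2}K$. This map does not decrease the volumes of $d$-simplices.

The set $K+[0,\lambda\ell e]$ lies in a translate of $(1+\lambda)K$. Letting $\lambda\to0$ in Statement~\ref{intrinsic}(e), we get $\ell W_j(A_0K)\leqslant W_{j+1}(K)$. Hence, by Statement~\ref{intrinsic}(c),
\[
W_j(A_{1/2}K)\leqslant\tfrac12(1+\theta)W_j(K),\qquad j=d-1,\,d.
\]
Also $W_d(A_{1/2}K)\geqslant\frac12W_d(K)$. To see this, write $W_d$ as a mixed volume with $n-d$ copies of the unit ball, and note that $\det A_{1/2}=1/2$ and that $A_{1/2}^{-1}$ maps the ball onto a larger set. Consequently,
\[
W_d(K)\leqslant W_d(K')\leqslant(1+\theta)W_d(K),\qquad W_{d-1}(K')\leqslant2^{-1/d}(1+\theta)W_{d-1}(K).
\]

It follows that the quantity $Q=W_d^{1/d}/\tau=W_{d-1}W_d^{-(d-1)/d}$ is multiplied by at most $e^{-1/(2d)}$. Since $Q\geqslant1$ by~\eqref{tau}, repeating this step leads to $\ell\leqslant10d\tau$ after finitely many steps. Before the $k$-th step from the end we have $Q\geqslant e^{k/(2d)}$, and $W_d^{1/d}\leqslant6\sqrt d\,\ell$ by~\eqref{diam}. So in this step
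\[
\theta\leqslant\min\Bigl(\frac1{10d},\,6\sqrt d\,e^{-k/(2d)}\Bigr)\leqslant e^{-k/(4d)}.
\]
These numbers sum to at most $4d$, so in total $W_d$ grows by a factor of at most $e^{4d}$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{prf1}

We may assume that $\dim K\geqslant m=d+1$. Indeed, we can replace $q_t$ by $(q_t,\eps e_t)$ and let $\eps\to0$, since $D_q$ then converges uniformly.

Let $H$ be a standard Gaussian $m\times n$ matrix, let $M=HK$, and put
\[
s=\E|M_i|=\E|\conv Y_T|,\qquad v=\E|M|>0.
\]
By Lemma~\ref{lowertail} and Markov's inequality, there is an event $\mathcal G$ of probability at least $1/2$ on which
\begin{equation}\label{good}
|M|\asymp v,\qquad|M_m|\gtrsim s,\qquad\Sigma\lesssim s.
\end{equation}
By~\eqref{radius}, there is a deterministic $\rho\asymp s/v$ such that on $\mathcal G$
\begin{equation}\label{rho}
|\eta|\leqslant\rho\,w_M(\eta)=\rho\,w_K(H^{\mathrm T}\eta)\quad\text{for all }\eta\in\R^m.
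\end{equation}

We work on the space of pairs $(H,\eta)$ with the measure $\nu=\P(\mathrm dH)\dd\eta$. On this space define
\[
y=H^{\mathrm T}\eta,\qquad Z_t=a\langle y,q_t\rangle.
\]
Both bounds will be obtained by taking this vector $Z$ under a suitably truncated and normalized version of $\nu$.

Fix $z\in\R^T$ and apply Lemma~\ref{hessian} to
\[
U(\eta)=\frac1a\log\sum_{t\in T}\exp\bigl(z_t+a\langle\eta,Hq_t\rangle\bigr).
\]
Its gradient lies in $M$, and its Hessian is $a$ times the covariance matrix of $Hq_t$ when $t$ has the law $\mu_{z+Z}$. For points $x_t\in\R^d$ and a probability measure $\mu$ on $T$, the Cauchy--Binet formula shows that the covariance matrix has determinant $\sum_I\Delta_x(I)^2\prod_{t\in I}\mu(t)$. For fixed $\eta\neq0$, the composition of $H$ with the projection onto $\eta^\perp$ is a standard Gaussian $d\times n$ matrix independent of $y$. Hence~\eqref{law} gives
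\begin{equation}\label{J}
J=a^dd!\sum_I\xi_I\,\Delta_q(I)^2\prod_{t\in I}\mu_{z+Z}(t),
\end{equation}
where, for fixed $\eta$, each $\xi_I$ is independent of $y$ and distributed as $\xi=\chi_1^2\cdots\chi_d^2/d!$. Note that $\E\xi=1$.

\smallskip
\emph{The upper bound.} Let $\Omega=\{|\eta|\leqslant\rho,\ w_K(y)\leqslant1\}$. By~\eqref{rho}, \eqref{good} and Statement~\ref{volumes},
\[
\nu(\Omega)\geqslant\E\bigl[\mathbf 1_{\mathcal G}\,|(M-M)^\circ|\bigr]\gtrsim\frac1{d!\,v}.
\]
By~\eqref{J} and Lemma~\ref{hessian}(a), for every $z\in\R^T$,
\[
a^dd!\int_\Omega D_q(z+Z)\dd\nu\leqslant\E\int_{|\eta|\leqslant\rho}J\dd\eta\leqslant2\rho ms\lesssim\frac{s^2}v.
\]
On $\Omega$ we have $\max_tZ_t-\min_tZ_t\leqslant a$. Subtracting $\min_tZ_t$ from all the coordinates does not change $D_q(z+Z)$ and moves $Z$ into $[0,a]^T$. Dividing by $\nu(\Omega)$, we conclude that $a^d\Gamma_a^+(q)\lesssim s^2$.

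\smallskip
\emph{The lower bound.} Let $z\in[0,a]^T$. Since $a\geqslant\log N$, we have $h_M\leqslant U\leqslant h_M+2$. Let $b$ be the centroid of $M$, let $l=9(m+1)$, and put
\[
\Omega_0=\{H\in\mathcal G,\ \eta\in9(M-b)^\circ\},\qquad\Omega_1=\{|\eta|\leqslant l\rho,\ w_K(y)\leqslant l\}.
\]
These sets do not depend on $z$, and $\Omega_0\subset\Omega_1$ by Statement~\ref{volumes} and~\eqref{rho}. Lemma~\ref{hessian}(b) and~\eqref{good} give
\begin{equation}\label{mass}
\int_{\Omega_0}J\dd\nu\gtrsim\frac{s^2}v.
\end{equation}

We cannot simply replace $\xi_I$ by its mean here, because $\Omega_0$ depends on the whole matrix $H$. However, $\Omega_1$ depends only on $\eta$ and $y$, and the tail of $\xi$ is very light. Namely, $\E\chi_j^{2(d+1)}\leqslant(3d)^{d+1}$ for $j\leqslant d$, so $\E\xi^{d+1}\leqslant(3e)^{2d^2}$. With $C_0=9e^3$ this gives
\[
\E\bigl[\xi\mathbf 1_{\{\xi>C_0^d\}}\bigr]\leqslant C_0^{-d^2}\E\xi^{d+1}\leqslant e^{-d^2}.
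\]
Substitute the inequality $\xi_I\mathbf 1_{\Omega_0}\leqslant C_0^d\mathbf 1_{\Omega_0}+\xi_I\mathbf 1_{\{\xi_I>C_0^d\}}\mathbf 1_{\Omega_1}$ into~\eqref{J}. Then~\eqref{mass} implies
\begin{equation}\label{alpha}
a^dd!\int D_q(z+Z)\dd\alpha\gtrsim\frac{s^2}v,\qquad\text{where }\alpha=\bigl(\mathbf 1_{\Omega_0}+e^{-d^2}\mathbf 1_{\Omega_1}\bigr)\nu.
\end{equation}

It remains to bound the total mass of $\alpha$. The Blaschke--Santal\'o inequality and~\eqref{good} give $\nu(\Omega_0)\lesssim1/(d!\,v)$. For fixed $\eta$ we have $y\stackrel{d}{=}|\eta|g$. Since $d!\,V_d(K)\asymp\sqrt{d!}\,s$, Lemma~\ref{smallball} yields
\[
\nu(\Omega_1)\lesssim\frac{l^d}{\sqrt{d!}\,s}\int_{|\eta|\leqslant l\rho}\frac{\mathrm d\eta}{|\eta|^d}=\frac{l^d\,m\kappa_m\,l\rho}{\sqrt{d!}\,s}\lesssim\frac{l^d}{d!\,v}.
\]
As $e^{-d^2}l^d\lesssim1$, the mass of $\alpha$ is $\lesssim1/(d!\,v)$. Dividing~\eqref{alpha} by this mass, we obtain $a^d\Gamma_a^-(q)\gtrsim s^2$. Together with $\Gamma_a^-\leqslant\Gamma_a^+$, the two bounds prove the theorem. \qed

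\section{Proof of Theorem \ref{thm2}}\label{prf2}

If $\Delta_q(I)=0$, then $\Delta_X(I)=0$ almost surely. In particular, the case $V_d(K)=0$ is trivial. Otherwise we replace $q$ by $Bq$, with $B$ from Lemma~\ref{position}, which preserves~\eqref{hyp}. After rescaling $q$ and $X$ by the same factor we have $\tau(K)=1$. By~\eqref{tau},
\begin{equation}\label{normal}
W_1(K)\leqslant60\,d^{3/2},\qquad W_j(K)\leqslant W_d(K)\quad\text{for }j\leqslant d.
\end{equation}

Take $T_k$ and $\pi_k$ from Statement~\ref{talagrand}, so that
\begin{equation}\label{chain}
\sum_k2^{k/2}|q_t-q_{\pi_kt}|\leqslant Cd^{3/2}.
\end{equation}
Let $k_1\geqslant0$ be the least integer with $2^{2^{k_1}}\geqslant N$; then $2^{k_1}\leqslant3\log N$. For $k\geqslant k_1$ we may take $T_k=T$ and $\pi_kt=t$. Let $R_k$ be the maximum of $\Delta_X(I)/\Delta_q(I)$ over the simplices $I\subset T_{k-1}\cup T_k$. Here $T_{-1}=\varnothing$, and both $0/0$ and an empty maximum are read as $0$. Put
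\[
R=\sup_{k\geqslant0}2^{-k/2}R_k=\max_{k\leqslant k_1}2^{-k/2}R_k.
\]

The maximum defining $R_k$ involves at most $4^{(d+1)2^k}$ simplices. With $r_k=\max(p,2^k)$ and $\beta=2\cdot4^{d+1}\Lambda\sqrt p$, assumption~\eqref{hyp} therefore gives $\|2^{-k/2}R_k\|_{r_k}\leqslant\beta/2$ for $k\leqslant k_1$. We may assume $\Lambda>0$, and then
\[
\E R^p\leqslant\beta^p+\sum_{k\leqslant k_1}\beta^{p-r_k}\,\E\bigl(2^{-k/2}R_k\bigr)^{r_k}\leqslant\beta^p\Bigl(1+\sum_k2^{-2^k}\Bigr)\leqslant2\beta^p.
\]
Thus it suffices to prove that almost surely
\begin{equation}\label{goal}
|\conv X_T|\lesssim R\,V_d(K).
\end{equation}

Put $\eps=d^{-1/2}$ and $\tilde q_t=(q_t,\eps e_t)\in\R^n\times\R^T$.

\begin{lemma}\label{chaining}
Almost surely, $\Delta_X(I)\lesssim R\,\Delta_{\tilde q}(I)$ for all simplices $I$.
\end{lemma}

\begin{proof}
Let $I=(t_0,\ldots,t_d)$, and let $s_1\geqslant\ldots\geqslant s_d$ be the singular values of the matrix with columns $q_{t_i}-q_{t_0}$. Put $\Pi=\prod_i(s_i+\eps)$. In passing from $q$ to $\tilde q$, the Gram matrix of these columns increases by at least $\eps^2$ times the identity. Hence
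\begin{equation}\label{Pi}
\Pi\leqslant2^{d/2}\Delta_{\tilde q}(I).
\end{equation}

By~\eqref{chain} there is $k_0$ with $2^{k_0/2}\leqslant Cd^{5/2}$ such that $|q_t-q_{\pi_kt}|\leqslant1/(2d)$ for all $t$ and all $k\geqslant k_0$. Let $I'$ be any tuple obtained from $I$ by replacing each $t_i$ by some $\pi_kt_i$ with $k\geqslant k_0$. Repetitions are allowed, and they make the volume zero. The matrix of edges changes by at most $\eps$ in the operator norm, so its singular values satisfy $s_i'\leqslant s_i+\eps$. In particular, $\Delta_q(I')\leqslant\Pi$.

Moreover, for every facet $F$ of $I'$,
\begin{equation}\label{facet}
(d-1)!\,|\conv q_F|\leqslant d\,s_1'\cdots s_{d-1}'\leqslant d\,\Pi/\eps,
\end{equation}
where the volume is $(d-1)$-dimensional. Indeed, for the facets through the initial vertex this holds without the factor $d$, and the remaining facet is no larger than their sum.

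We now pass from $\pi_{k_0}I$ to $I$. For each $k>k_0$ we replace $\pi_{k-1}t_i$ by $\pi_kt_i$, successively for $i=0,\ldots,d$. Consider one such replacement $t'\to t''$, which turns $I'$ into $I''$. For any $d+2$ points in $\R^d$, the alternating sum of the signed volumes of their $d+2$ simplices is zero. Hence
\[
\Delta_X(I'')\leqslant\Delta_X(I')+\sum_F\Delta_X(F,t''),
\]
where $F$ runs over the $d$ facets of $I'$ that contain $t'$. All the vertices here belong to $T_{k-1}\cup T_k$. The distance from $q_{t''}$ to the affine hull of $q_F$ is at most $|q_{t'}-q_{t''}|$. So by~\eqref{facet},
\[
\Delta_X(F,t'')\leqslant R_k\Delta_q(F,t'')\leqslant2^{k/2}R\,|q_{t'}-q_{t''}|\,d\,\Pi/\eps.
\]
Summing over all the replacements and using~\eqref{chain}, we obtain
\[
\Delta_X(I)\leqslant R\,\Pi\Bigl(2^{k_0/2}+\frac{d^2}\eps\sum_{i=0}^d\sum_{k>k_0}2^{k/2}|q_{\pi_kt_i}-q_{\pi_{k-1}t_i}|\Bigr)\leqslant Cd^5R\,\Pi.
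\]
Together with~\eqref{Pi} this proves the lemma.
\end{proof}

The hull of all the points $\tilde q_t$ may be much larger than $K$. We avoid this by passing to a small subset of $T$, which may depend on the outcome because Lemma~\ref{chaining} holds for all simplices at once.

Fix an outcome for which $P=\conv X_T$ has positive volume, and consider the norm with unit ball $P-P$. Let $S\subset T$ be a maximal set such that the points $X_t$, $t\in S$, are at mutual distances greater than $1/4$. By the usual volume argument, $S$ has at most $9^d$ elements. For $P_S=\conv X_S$, maximality gives $P\subset P_S+\frac14(P-P)$. Comparing support functions, we get $P-P\subset2(P_S-P_S)$. The Rogers--Shephard inequality now yields $|P|\leqslant8^d|P_S|$; in particular, $S$ has at least $d+1$ elements.

Apply~\eqref{monotone} on the index set $S$ to the configurations $X$ and $\tilde q$. By Lemma~\ref{chaining},
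\[
|P|\lesssim|P_S|\lesssim R\,V_d(\conv\tilde q_S).
\]
Finally, $\conv\tilde q_S$ is contained in an isometric copy of $K\times\eps S_k$ with $k=9^d$. Since $\eps=d^{-1/2}$, relations~\eqref{product} and~\eqref{normal} give $V_d(\conv\tilde q_S)\lesssim V_d(K)$. This proves~\eqref{goal} and the theorem. \qed

\section{Proof of Theorem \ref{thm3}}\label{prf3}

We have $\|\chi_j\|_r\leqslant\sqrt{j+r}$ for $r\geqslant1$. By~\eqref{law} and the assumption, for $1\leqslant r\leqslant3\log N$,
\[
\|\Delta_X(I)\|_r\leqslant(d+r)^{d/2}\Delta_q(I)\leqslant\sqrt{(d+1)r}\,(d+3\log N)^{(d-1)/2}\Delta_q(I).
\]
Theorem~\ref{thm2} with $p=1$ gives $\E|\conv X_T|\lesssim(d+\log N)^{(d-1)/2}V_d(K)$. Since $\E|\conv Y_T|\asymp d^{d/2}V_d(K)$, the upper bound follows.

We turn to sharpness. If $\log N<10d$, it suffices to take $X=Y$ with $V_d(K)>0$. Let $\log N\geqslant10d$, and put
\[
k=\Bigl\lfloor\frac{N-1}d\Bigr\rfloor,\qquad\eps=(\log N)^{-1/2},\qquad x=\sqrt{\log(k/4)},\qquad u=\eps x^d.
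\]
Then $x^2\geqslant\frac12\log N$. Let $T$ consist of the pairs $(i,j)$ with $1\leqslant i\leqslant d$, $1\leqslant j\leqslant k$, and of $N-dk\geqslant1$ further indices. Take an orthonormal system of vectors $e_i$, $f_{ij}$. Put $q_{(i,j)}=e_i+\eps f_{ij}$, and $q_t=0$ for the further indices.

Up to isometry, $K\subset S_d\times\eps S_{dk}$. The $j$-th intrinsic volume of a polytope is at most the sum of the volumes of its $j$-faces, so $W_j(S_d)\leqslant\binom{d+1}{j+1}\sqrt{j+1}\lesssim1$. By~\eqref{product},
\begin{equation}\label{example}
V_d(K)\lesssim\frac1{d!},\qquad0<\E|\conv Y_T|\lesssim\frac1{\sqrt{d!}}.
\end{equation}

Choose $j_1,\ldots,j_d$ independently and uniformly from $\{1,\ldots,k\}$. Put $X_{(i,j_i)}=u^{1/d}e_i\in\R^d$ for $i\leqslant d$, and $X_t=0$ for all other $t$. Then $|\conv X_T|=u/d!$. Moreover, $\Delta_X(I)$ equals $u$ if $I$ contains all the $d$ chosen indices, and is zero otherwise. The first case has probability at most $2k^{-d}$, and it can occur only if $I$ meets each of the $d$ groups $\{(i,j):j\leqslant k\}$.

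For such $I$ we have $\Delta_q(I)\geqslant\eps$. If $I$ contains one of the further indices, this is seen by projecting onto the span of $e_1,\ldots,e_d$. If $I$ contains two indices $(i,j)$ and $(i,j')$, we project onto the span of $f_{ij}$ and the vectors $e_{i'}$, $i'\neq i$. Since $\P(\chi_j\geqslant x)\geqslant\P(\chi_1\geqslant x)\geqslant\frac12e^{-x^2}=2/k$, formula~\eqref{law} gives
\[
\P(\Delta_Y(I)\geqslant u)\geqslant\P(\chi_1\cdots\chi_d\geqslant x^d)\geqslant(2/k)^d\geqslant2k^{-d}.
\]
So every simplex of $X$ is stochastically dominated by the corresponding simplex of $Y$. By~\eqref{example},
\[
\frac{\E|\conv X_T|}{\E|\conv Y_T|}\gtrsim\frac u{\sqrt{d!}}\gtrsim\Bigl(1+\frac{\log N}d\Bigr)^{(d-1)/2},
\]
as required. \qed

\end{document}
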